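# Sparse Recovery from Order-Independent Summaries of Saturated Gaussian Measurements: Exact Limits of Linear Loss and Higher Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear loss reduces all saturated measurements of a sensing system to one running sum. We determine how much can be gained by replacing this sum with any $B$-bit summary that does not depend on the order of the measurements. The setting is a $K$-sparse unit vector in $\mathbb R^N$, $M$ Gaussian measurements, and known, fixed, positive levels of Gaussian noise, symmetric saturation and random sign flips. We let $K\to\infty$ with $K\ll N$ and $M\gg K\log(N/K)$. For $M=N^\alpha$ and $B=N^b$ with non-integer $b\in(1,1+\alpha)$, the minimax squared error in probability is $(2+o(1))K\log(N/K)/(MI_{\lfloor b\rfloor})$. The constants $I_D$ are explicit and are attained by storing the moments of degree at most $D$. Under an explicit bound on the flip rate, the linear loss with an $\ell_1$ penalty attains $I_1$. It is then optimal for $b<2$, constant included.

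## I. Introduction

A detector with range $(-\tau,\tau)$ reports $q_i=\phi_i^\top\bar x+n_i$ only when this value lies in the range. Here $\bar x\in\mathbb R^N$ is a sparse signal, $\phi_i$ is a sensing vector, and $n_i$ is noise. The $M$ measurements fall into two groups:

1. The $M_1$ unsaturated measurements, with values $y_i=q_i$. Their rows form $\Phi_1$ and their values form $\mathbf y_1$.
2. The $M_2$ saturated measurements, which give only the sign $s_i$ of $q_i$, possibly flipped. Their rows form $\Phi_2$ and their signs form $\mathbf s_2$.

The second group can be discarded, turned into constraints [2], [3], or fitted with a hinge loss [4]. He, Huang, Liu and Yan [1] instead use the linear loss of one-bit sensing [5]. For a signal of unit norm, their model M1bit-CS-L is

$$
\min_{\|x\|_2\le1}\ f(x)+\frac1{2M_1}\|\Phi_1x-\mathbf y_1\|_2^2-\frac{\gamma}{M_2}\mathbf s_2^\top\Phi_2x, \tag{1}
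$$

up to an additive constant. They prove upper bounds on the error for the $\ell_1$ and $\ell_0$ penalties, and report a large gain in speed with little loss in accuracy. The speed comes from the fact that the saturated data enter (1) only through the vector $\Phi_2^\top\mathbf s_2$.

This letter asks how far (1) can be improved while the saturated data are still compressed in advance. We allow every order-independent summary of $B$ bits and every decoder, and we leave the unsaturated data uncompressed. Under Assumptions 1 and 2 below (Gaussian rows and noise, a positive flip rate, and sparse asymptotics), we prove three results.

- If $B$ is smaller than both $N^{D+1}$ and $MN$ by suitable logarithmic factors, no summary has a smaller asymptotic worst-case error than the moments of degree at most $D$ (Theorem 1).
- These moments take $O(N^D\log(MN))$ bits, and a closed-form decoder attains the bound (Theorem 2).
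- For $D=1$ and a small enough flip rate, (1) itself attains the bound with the $\ell_1$ penalty and explicit parameters (Theorem 3).

The closest earlier work is of two kinds. Huggins, Adams and Broderick [6] proposed moments as approximate sufficient statistics for generalized linear models and proved approximation guarantees. Theorem 1 gives a converse to this idea in our model. Dagan and Shamir [7] proved memory–sample trade-offs in which $N^r$ governs the detection of correlations of order $r$, and memory bounds for sparse regression appear in [8]. Those bounds cover all streaming algorithms. Theorem 1 cannot follow from such a bound, since it fails for algorithms that use the order of the data (Remark 1).

Order-independent computation is studied in [9]. The limits in [10] for convex losses and in [11] for one-bit decoders concern methods that keep all the data. Our proofs borrow the block prior behind the constant $2K\log(N/K)$ in linear regression [12], moment matching along a hidden direction [13], and the use of mutual information to bound selection bias [14].

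## II. Lower Bound for Recovery from Summarized Measurements

A **$B$-bit summary** consists of at most $2^B$ states, an initial state, and a measurable rule that updates the state given a pair $(\phi,s)$. The state reached after a list of at most $M$ pairs must not depend on the order of the list. Examples are sums of arbitrary features in a finite abelian group, histograms, and coordinatewise maxima of rounded features.

A **decoder** is any measurable function of $(\Phi_1,\mathbf y_1)$ and the state reached after all saturated pairs. The summary and the decoder may depend on all model parameters and may share an independent random seed.

Let $\Sigma_K$ be the set of unit vectors with at most $K$ nonzero entries, and let $\ell=\log(N/K)$. Norms without a subscript are Euclidean.

**Assumption 1.** The signal $\bar x$ lies in $\Sigma_K$. We have $\phi_i\sim\mathcal N(0,\mathbf I)$ and $n_i\sim\mathcal N(0,\sigma^2)$, and each saturated sign is flipped with probability $\beta$, all independently. The parameters $\sigma>0$, $\tau>0$ and $\beta\in(0,1/2)$ are fixed and known.

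**Assumption 2.** As $N\to\infty$, we have $K\to\infty$, $K/N\to0$ and $K\ell/M\to0$.

Write $F$ and $\varphi$ for the standard normal distribution function and density. We describe a saturated measurement by $(\psi,s)$, where $\psi=s\phi$. Let $\mu$ be the law under which $\psi\sim\mathcal N(0,\mathbf I)$ and $s$ is an independent uniform sign. Let $P_x$ be the law of one measurement of a vector $x$. Its saturated part has density $w(\psi^\top x)$ with respect to $\mu$, where

$$
w(a)=2(1-\beta)F\Big(\frac{a-\tau}\sigma\Big)+2\beta F\Big(\frac{-a-\tau}\sigma\Big)\ \ge\ w_0:=2\beta F(-\tau/\sigma)>0 .
$$

In the following definitions, $a\sim\mathcal N(0,1)$ and $n\sim\mathcal N(0,\sigma^2)$ are independent, and functions are evaluated at $a$. Let $Q_D$ be the orthogonal projection of $w'/w$ onto the polynomials of degree less than $D$, for the inner product $\mathbb E[wQ\tilde Q]$. Let $Q_\infty=w'/w$. For $1\le D\le\infty$ define

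$$
I_0=\frac{\mathbb E[n^2;\,|a+n|<\tau]}{\sigma^4},\qquad
J_D=\mathbb E[wQ_D^2]=\mathbb E[w'Q_D],
$$

$$
I_D=I_0+J_D,\qquad R_D=\frac{2K\ell}{MI_D}.
$$

The first lemma isolates the part of the information that involves more than $D$ coordinates at once.

**Lemma 1.** For every integer $D\ge1$ and every $\eta>0$, there are an integer $k$ and a bounded function $r:\mathbb R^{k+1}\to\mathbb R$ with the following properties. For a standard normal vector $\xi=(\xi_0,\dots,\xi_k)$ and $t=(\xi_1+\dots+\xi_k)/\sqrt k$,

$$
\mathbb E[r(\xi)\mid \xi_S]=0\quad\text{whenever }|S|\le D, \tag{2}
$$

$$
\mathbb E\,\frac{(w'(t)\xi_0-r(\xi))^2}{w(t)}\le J_D+\eta . \tag{3}
$$

The second lemma shows that a short message cannot predict such a function when the relevant coordinates are unknown.

**Lemma 2.** Let $r$ be bounded and satisfy (2) with $D\ge1$. Let $A_0,\dots,A_k$ be disjoint sets of at least $cN$ coordinates each. For $\mathbf j$ uniform on $A_0\times\dots\times A_k$, put $r_{\mathbf j}(\psi)=r(\psi_{j_0},\dots,\psi_{j_k})$. Let $(\psi^{(i)},s^{(i)})$, $i\le m$, be independent draws from $\mu$, and let $Z$ be a function of them with at most $2^B$ values, $B\ge1$. Then

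$$
\mathbb E_{\mathbf j}\,\mathbb E_Z\Big(\mathbb E\Big[\sum_{i\le m}r_{\mathbf j}(\psi^{(i)})\,\Big|\,Z\Big]\Big)^2\le Cm\Big(\sqrt{\frac B{N^{D+1}}}+\frac B{mN}\Big),
$$

where $C$ depends only on $D$, $k$, $c$ and $\|r\|_\infty$.

The third lemma is where order independence and sign flips matter.

**Lemma 3.** Fix $c\in(0,1)$. Let $P$ and $\tilde P$ be laws of one measurement with $P\ge c\mu$, $\tilde P\ge c\mu$ and $P-\tilde P=h(\psi)\mu$. Let $Z$ be the state of a summary after $m=\lceil cM/2\rceil$ independent draws from $\mu$. The total variation distance between the decoder's inputs under $P^M$ and $\tilde P^M$ is at most

$$
\frac M{2m}\,\mathbb E\Big|\mathbb E\Big[\sum_{i\le m}h(\psi^{(i)})\,\Big|\,Z\Big]\Big|+M\,\mathbb P[\mathrm{Bin}(M-1,c)<m-1].
$$

The lemmas are proved in the Appendix. They lead to the main result.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $D\ge1$ is a fixed integer, and

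$$
B\ell^2=o(N^{D+1}),\qquad B\ell=o(MN). \tag{4}
$$

For every $\delta>0$ and every sequence of $B$-bit summaries and decoders $\hat x$,

$$
\sup_{\bar x\in\Sigma_K}\mathbb P\big[\|\hat x-\bar x\|^2\ge(1-\delta)R_D\big]\to1 .
$$

For estimators that see all the data, the same holds with $R_\infty$.

*Proof.* All estimates below are uniform over summaries and decoders, so we may fix the random seed. Let $\delta<1/4$, write $I=I_D$, and take $k$ and $r$ from Lemma 1 with $\eta=\delta I$.

*Step 1: a random signal.* Put

$$
K'=K-k,\qquad L=\Big\lfloor\frac N{2K}\Big\rfloor,\qquad \epsilon^2=\frac{2(1-2\delta)\log L}{MI}.
$$

Then $L\to\infty$, $\log L\sim\ell$ and $K\epsilon^2\to0$. Choose disjoint coordinate sets $A_1,\dots,A_k$ of size $\lfloor N/(2k)\rfloor$ and, disjoint from these and from each other, cells $E_1,\dots,E_{K'}$ of size $L$. Let $A_0$ be the union of the cells. For large $N$, every $A_i$ has at least $N/(4k)$ elements.

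Draw $j_i\in A_i$ for $1\le i\le k$ and $u_l\in E_l$ for $l\le K'$, uniformly and independently. Set

$$
\bar x=\sqrt{\frac{1-K'\epsilon^2}{k}}\sum_{i=1}^ke_{j_i}+\epsilon\sum_{l=1}^{K'}e_{u_l}\ \in\Sigma_K .
$$

Pick a cell $l$ uniformly and let $j_0=u_l$. Then $\mathbf j=(j_0,\dots,j_k)$ is uniform on $A_0\times\dots\times A_k$.

For a coordinate $j$ in a cell $E$, let $\mathcal A_j$ be the event $\|\hat x_E-\epsilon e_j\|<(1-\delta)\epsilon$. This event forces $\hat x_j>\delta\epsilon$ and $\|\hat x_E\|\le2\epsilon$. Hence at most $4/\delta^2$ of these events occur in any one cell. We will show that $\mathbb P[\mathcal A_{j_0}]\to0$.

*Step 2: a change that the summary cannot see.* Define

$$
\tilde P=P_{\bar x}-\epsilon\,r_{\mathbf j}(\psi)\,\mu .
$$

Since $r$ is bounded and has mean zero, for large $N$ this is a probability law with $\tilde P\ge(w_0/2)\mu$. Apply Lemma 3 with $c=w_0/2$, and then the Cauchy–Schwarz inequality and Lemma 2. The binomial term tends to zero by Chernoff's bound. Averaged over the signal and $l$, the distance between the decoder's inputs under $P_{\bar x}^M$ and $\tilde P^M$ is therefore at most

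$$
C\Big[M\epsilon^2\Big(\sqrt{\frac B{N^{D+1}}}+\frac B{MN}\Big)\Big]^{1/2}+o(1).
$$

This is $o(1)$ by (4), because $M\epsilon^2=O(\ell)$. It remains to bound the average of $\tilde P^M(\mathcal A_{j_0})$.

*Step 3: the changed law has little information.* Let $x^0=\bar x-\epsilon e_{j_0}$ and $\Lambda=d\tilde P/dP_{x^0}$. For a standard normal row, let $\xi$ be its entries at $\mathbf j$ and let $a$ be its inner product with $x^0$. With $t$ as in Lemma 1,

$$
a=\sqrt{1-K'\epsilon^2}\,t+\epsilon\sqrt{K'-1}\,g,
$$

where $g$ is standard normal and independent of $\xi$. Thus $a\to t$. On the unsaturated and saturated parts, respectively,

$$
\Lambda=\exp\Big(\frac{\epsilon\xi_0n}{\sigma^2}-\frac{\epsilon^2\xi_0^2}{2\sigma^2}\Big),\qquad
\Lambda=\frac{w(a+\epsilon\xi_0)-\epsilon r(\xi)}{w(a)},
$$

where $n=y-a$. The functions $w'$, $1/w$ and $r$ are bounded, and $\xi_0,n$ are normal. Hence $(\Lambda-1)/\epsilon$ has a bounded fourth moment under $P_{x^0}$ as $\epsilon\to0$. Its limits on the two parts are $\xi_0n/\sigma^2$ and $(w'(t)\xi_0-r(\xi))/w(t)$. Uniform integrability and (3) give

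$$
\mathbb E_{x^0}(\Lambda-1)^2\le(1+\delta+o(1))I\epsilon^2,\qquad \mathbb E_{x^0}|\Lambda-1|^3=O(\epsilon^3).
$$

For all $v\ge0$,

$$
v^{1+\delta}\le1+(1+\delta)(v-1)+\tfrac12\delta(1+\delta)(v-1)^2+C|v-1|^3 .
$$

Consequently, for large $N$,

$$
\big(\mathbb E_{x^0}\Lambda^{1+\delta}\big)^{M/(1+\delta)}\le L^{\delta(1-2\delta)(1+\delta+o(1))}\le L^{\delta(1-\delta)} .
$$

By Hölder's inequality,

$$
\tilde P^M(\mathcal A_{j_0})\le L^{\delta(1-\delta)}\,P_{x^0}^M(\mathcal A_{j_0})^{\delta/(1+\delta)} .
$$

Given $l$ and $x^0$, the index $j_0$ is uniform on $E_l$. So the average of $P^M_{x^0}(\mathcal A_{j_0})$ is at most $4/(\delta^2L)$. By Jensen's inequality, the average of $\tilde P^M(\mathcal A_{j_0})$ is $O(L^{-\delta^3/(1+\delta)})=o(1)$.

*Step 4: adding up the cells.* We have shown that the expected fraction of cells $l$ in which $\mathcal A_{u_l}$ occurs tends to zero. By Markov's inequality, this fraction is at most $\delta$ with probability tending to one. In that case

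$$
\|\hat x-\bar x\|^2\ge(1-\delta)^3K'\epsilon^2=(1-\delta)^3(1-2\delta)(1-o(1))R_D .
$$

The supremum over signals is at least the average, and $\delta$ is arbitrary. This proves the first claim.

For the full data, take $k=1$, $r=0$ and $I=I_\infty$. Then (3) holds with $J_\infty$, and Step 2 is unnecessary. The other steps do not involve the summary. ∎

## III. Fast Algorithms That Attain the Bound

In this section $\psi_i=s_i\phi_i$ denotes a saturated row, $T$ is the support of $\bar x$, and $\Pi=\mathbf I-\bar x\bar x^\top$. The symbols $o_P$ and $O_P$ refer to an arbitrary sequence of signals in $\Sigma_K$.

For $\mathbf g\sim\mathcal N(0,\mathbf I)$ we have $\mathbb E(|g_j|-\sqrt{2\ell})_+^2\le e^{-\ell}=K/N$. Hence

$$
\|\mathbf g_T\|+\big\|(|\mathbf g|-\sqrt{2\ell})_+\big\|=O_P(\sqrt K). \tag{5}
$$

The first method combines the moment summary of [6] with a classical one-step correction [15].

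> **Algorithm 1: Recovery from moments of degree $D$**
>
> 1. Let $M_0=\lceil M^{3/4}(K\ell)^{1/4}\rceil$, and let $v$ be the mean of $y_i\phi_i$ over the first $M_0$ unsaturated pairs. Keep the $K$ entries of $v$ of largest magnitude and normalize, obtaining $\tilde x$.
> 2. With the first sum over the other unsaturated pairs and the second over the saturated ones, form
> $$G=\sigma^{-2}\sum(y_i-\phi_i^\top\tilde x)\phi_i+\sum Q_D(\psi_i^\top\tilde x)\psi_i .$$
> 3. Set $z=\tilde x+(\mathbf I-\tilde x\tilde x^\top)G/(MI_D)$.
> 4. Soft-threshold $z$ at level $(1+\delta)\sqrt{2\ell/(MI_D)}$ to obtain $\hat x$.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and fix $1\le D\le\infty$ and $\delta>0$. Algorithm 1 satisfies

$$
\|\hat x-\bar x\|\le(1+\delta+o_P(1))\sqrt{R_D}.
$$

It can be run with this guarantee from a summary of $O(N^D\log(MN))$ bits if $D<\infty$, and of $O(MN\log(MN))$ bits if $D=\infty$.

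*Proof.* Write $I=I_D$, $Q=Q_D$ and $\varrho=K\ell/M\to0$. Condition on $M_1$, which is within $O_P(\sqrt M)$ of its mean. Note that $M_0=o(M)$.

*The first estimate.* We can write $v=\hat c\,\bar x+\hat s\,\Pi\mathbf g'$, where $\mathbf g'$ is standard normal and $0\le\hat s\le\tau/\sqrt{M_0}$. The coefficient $\hat c$ converges in probability to $\mathbb E[q^2\mid |q|<\tau]/(1+\sigma^2)>0$. Since $\tilde x$ maximizes $v^\top x$ over $\Sigma_K$,

$$
\tfrac12\hat c\,\|\tilde x-\bar x\|^2\le\hat s\,\langle\mathbf g',\Pi(\tilde x-\bar x)\rangle .
$$

The vector $\Pi(\tilde x-\bar x)$ is $2K$-sparse. By (5), the angle $\vartheta$ between $\tilde x$ and $\bar x$ is $O_P(\sqrt{K\ell/M_0})=O_P(\varrho^{3/8})$.

*The correction.* Condition also on the first $M_0$ unsaturated pairs. Choose a unit vector $u\perp\bar x$ with $\tilde x=\bar x\cos\vartheta-u\sin\vartheta$, and let $u'=\bar x\sin\vartheta+u\cos\vartheta$. Then $\bar x=\tilde x+\vartheta u'+O(\vartheta^2)$.

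Let $a$ and $b$ be the components of a row along $\bar x$ and $u$. The variable $b$ is standard normal and independent of $a$, the noise and the saturation event. An unsaturated row contributes

$$
\sigma^{-2}\big(n+a(1-\cos\vartheta)+b\sin\vartheta\big)(a\sin\vartheta+b\cos\vartheta)
$$

to $u'^\top G$. The integral of this contribution over the unsaturated part of $P_{\bar x}$ is

$$
\vartheta\sigma^{-2}\,\mathbb E[na+1;\,|a+n|<\tau]+O(\vartheta^2)=\vartheta I_0+O(\vartheta^2).
$$

Here we used the Gaussian identity

$$
\mathbb E[na+1\mid a+n]=\sigma^{-2}\,\mathbb E[n^2\mid a+n]. \tag{6}
$$

A saturated row contributes $Q(a\cos\vartheta-b\sin\vartheta)(a\sin\vartheta+b\cos\vartheta)$. By Gaussian integration by parts, its integral over the saturated part is

$$
\vartheta\,\mathbb E[w(aQ-Q')]+O(\vartheta^2)=\vartheta\,\mathbb E[w'Q]+O(\vartheta^2)=\vartheta J_D+O(\vartheta^2).
$$

The contributions are independent and have bounded variances. Therefore

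$$
\frac{u'^\top G}{MI}-\vartheta=O_P\Big(\vartheta^2+\frac{\vartheta M_0}M+\frac1{\sqrt M}\Big)=O_P\big(\varrho^{5/8}+M^{-1/2}\big)=o_P(\sqrt\varrho).
$$

Let $\omega$ be the vector of scalar weights of the rows in $G$. Chebyshev's inequality and $\vartheta\to0$ give $\|\omega\|^2/M\to I_0+\mathbb E[wQ^2]=I$ in probability. The row components orthogonal to $\bar x$ and $u$ are standard normal and independent of $\omega$. It follows that

$$
z=\bar x+\varsigma\mathbf g+\mathbf e,\qquad \varsigma=\frac{1+o_P(1)}{\sqrt{MI}},\qquad \|\mathbf e\|=o_P(\sqrt\varrho),
$$

with $\mathbf g$ standard normal.

*Thresholding.* Soft thresholding is 1-Lipschitz, and the level in Step 4 exceeds $\varsigma\sqrt{2\ell}$ with probability tending to one. Treating $T$ and $T^c$ separately and using (5), we obtain

$$
\|\hat x-\bar x\|\le(1+\delta)\sqrt{R_D}+\varsigma\,O_P(\sqrt K)+\|\mathbf e\| .
$$

This is the stated bound. It is unchanged if $G$ is perturbed by a vector of norm at most one.

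*Storage.* With probability tending to one, all entries of the sensing matrix are at most $\log(MN)$ in magnitude. For $D<\infty$, round each monomial of degree at most $D$ in $\psi_i$ to a multiple of $(MN)^{-D-2}$, and add over $i$ modulo $(MN)^2$. This is an order-independent summary of the stated size. For large $N$ the sums are smaller than $(MN)^2/2$ in magnitude, so they can be read off.

Each entry of $\sum Q(\psi_i^\top\tilde x)\psi_i$ is a linear combination of the moments, with coefficients of total magnitude $O(N^{(D-1)/2})$. Rounding thus changes $G$ by $o(1)$.

For $D=\infty$, keep a sorted list of the rows, clipped at $\pm MN$ and rounded to multiples of $(MN)^{-3}$. Since $Q_\infty$ is bounded and Lipschitz, the change in $G$ is again $o(1)$. ∎

For $D=1$, the original convex program can replace Algorithm 1. Put $\tau_0=\tau/\sqrt{1+\sigma^2}$. The saturation probability and the correlation parameter of [1] are

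$$
p=\mathbb E[w]=2F(-\tau_0),\qquad \lambda=\mathbb E[aw]=\mathbb E[w']=\frac{2(1-2\beta)\varphi(\tau_0)}{\sqrt{1+\sigma^2}} .
$$

Thus $Q_1=\lambda/p$ and $J_1=\lambda^2/p$. Direct integration gives

$$
I_1=\frac{1-p}{\sigma^2}+\kappa,\qquad \kappa:=\frac{\lambda^2}p-\frac{2\tau_0\varphi(\tau_0)}{1+\sigma^2}. \tag{7}
$$

We have $\kappa>0$ exactly when

$$
(1-2\beta)^2\varphi(\tau_0)>\tau_0F(-\tau_0). \tag{8}
$$

By Mills' inequality, (8) holds for all sufficiently small $\beta$. At $p=1/2$, for example, it holds for $\beta\le0.13$.

**Theorem 3.** Suppose Assumptions 1 and 2 and condition (8) hold, and fix $\delta>0$. Let $\hat x$ solve (1) with

$$
f(x)=\nu\|x\|_1,\qquad \nu=\frac{(1+\delta)\sigma^2\sqrt{2MI_1\ell}}{M_1},\qquad \gamma=\frac{\sigma^2\lambda M_2}{pM_1}.
$$

Then $\|\hat x-\bar x\|\le(1+\delta+o_P(1))\sqrt{R_1}$. This remains true if $\Phi_2^\top\mathbf s_2$ is replaced by its $O(N\log(MN))$-bit summary from Theorem 2.

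*Proof.* Multiply the objective by $M_1/(M\sigma^2)$. The penalty weight becomes $\nu'=(1+\delta)\sqrt{2I_1\ell/M}$, and the Hessian of the smooth part becomes $H=\Phi_1^\top\Phi_1/(M\sigma^2)$. The negative gradient of the smooth part at $\bar x$ is

$$
\frac1M\Big(\sigma^{-2}\sum_{\rm unsat}n_i\phi_i+\frac\lambda p\sum_{\rm sat}\psi_i\Big)+\mathbf e=\hat\kappa\bar x+\varsigma\,\Pi\mathbf g+\mathbf e .
$$

Here $\mathbf g$ is standard normal, and $\|\mathbf e\|=O_P(1/M)$ accounts for rounding. By (6), (7) and the law of large numbers, $\hat\kappa=\kappa+o_P(1)$ and $M\varsigma^2=I_1+o_P(1)$.

Let $\Delta=\hat x-\bar x$. The optimality conditions give $\zeta\in\partial\|\hat x\|_1$ and $\rho\ge0$ with $\rho(1-\|\hat x\|)=0$ and

$$
H\Delta-\hat\kappa\bar x+\rho\hat x+\nu'\zeta=\varsigma\,\Pi\mathbf g+\mathbf e. \tag{9}
$$

Take the inner product with $\Delta$ and use

$$
-\bar x^\top\Delta\ge\tfrac12\|\Delta\|^2,\qquad \rho\,\hat x^\top\Delta=\tfrac\rho2\|\Delta\|^2,\qquad \zeta^\top\Delta\ge\|\Delta_{T^c}\|_1-\sqrt K\|\Delta\| .
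$$

By (5), we also have $\langle\Pi\mathbf g,\Delta\rangle\le\sqrt{2\ell}\,\|\Delta_{T^c}\|_1+O_P(\sqrt K)\|\Delta\|$. So for some $c_\delta>0$, with probability tending to one,

$$
\Delta^\top H\Delta+\frac{\hat\kappa+\rho}2\|\Delta\|^2+c_\delta\nu'\|\Delta_{T^c}\|_1\le(1+o_P(1))\,\nu'\sqrt K\,\|\Delta\|. \tag{10}
$$

Since $\kappa>0$ and $\nu'\sqrt K\to0$, both $\|\Delta\|$ and $\Delta^\top H\Delta$ are $o_P(1)$. Moreover, $\|\Delta\|_1\le C_\delta\sqrt K\|\Delta\|$.

Next take the inner product of (9) with $\bar x$. We have $|\bar x^\top H\Delta|^2\le(\bar x^\top H\bar x)(\Delta^\top H\Delta)=o_P(1)$ and $|\zeta^\top\bar x|\le\sqrt K$. Hence $\rho=\kappa+o_P(1)$. In particular, with probability tending to one, $\|\hat x\|=1$ and $|\bar x^\top\Delta|=\|\Delta\|^2/2$.

Given $M_1$, we can write $\Phi_1=(\Phi_1\bar x)\bar x^\top+W\Pi$, where $W$ is a standard normal $M_1\times N$ matrix. Gordon's theorem [16] states that, for a fixed set $S$ of unit vectors,

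$$
\inf_{u\in S}\|Wu\|\ge\sqrt{M_1-1}-\mathbb E\sup_{u\in S}\mathbf g^\top u-t
$$

with probability at least $1-e^{-t^2/2}$. For $S=\{u:\|u\|=1,\ \|u\|_1\le C_\delta\sqrt K\}$, the expectation is $O(\sqrt{K\ell})=o(\sqrt M)$, by the estimate preceding (5). Also,

$$
\|\Phi_1\Delta-W\Delta\|=O_P(\sqrt M)\,|\bar x^\top\Delta|=o_P(\sqrt M)\|\Delta\| .
$$

It follows that $\Delta^\top H\Delta\ge\big((1-p)/\sigma^2-o_P(1)\big)\|\Delta\|^2$. Substituting in (10) and using (7) gives $(I_1-o_P(1))\|\Delta\|\le(1+o_P(1))\nu'\sqrt K$, which is the claim. ∎

**Corollary 1.** Suppose Assumptions 1 and 2 hold, with $M=\lfloor N^\alpha\rfloor$ and $B=\lfloor N^b\rfloor$ for fixed $\alpha>0$ and $b>1$. The minimax squared error in probability over $B$-bit summaries is $(1+o(1))R_{\lfloor b\rfloor}$ if $b<1+\alpha$ is not an integer, and $(1+o(1))R_\infty$ if $b>1+\alpha$. If $b<\min\{2,1+\alpha\}$ and (8) holds, the $\ell_1$ version of (1) attains it within any fixed factor larger than one.

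*Proof.* In the first case, (4) holds with $D=\lfloor b\rfloor$, and $N^D\log(MN)=o(B)$. In the second, $MN\log(MN)=o(B)$. Apply Theorems 1–3. ∎

In the last case of the corollary, no nonconvex penalty applied to the stored vector $\Phi_2^\top\mathbf s_2$ improves the asymptotic worst-case error. This is compatible with the gains observed in [1], which are averages over signals with normal nonzero entries.

**Remark 1.** Order independence cannot be dropped from Theorem 1. In Algorithm 1, let $v$ be the mean of the first $M_0$ saturated rows $\psi_i$, and form $G$ from the remaining measurements with $Q_\infty$. The proof of Theorem 2 applies with $\hat c\to\lambda/p$ and $\hat s=M_0^{-1/2}$. This method reads the saturated rows once, stores $O(N)$ numbers about them, and attains $R_\infty$. Its state depends on which rows arrive first.

## IV. Numerical Values

The second constant also has a closed form. The polynomial $a-\lambda/p$ is orthogonal to the constants for the weight $w$, and

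$$
\mathbb E[aw']=\mathbb E[(a^2-1)w]=\frac{2\tau_0\varphi(\tau_0)}{1+\sigma^2}.
$$

Hence $\mathbb E[w'(a-\lambda/p)]=-\kappa$ and $\mathbb E[w\,(a-\lambda/p)^2]=p-\kappa$, where $w$ and $w'$ multiply the polynomial. This gives

$$
I_2=I_1+\frac{\kappa^2}{p-\kappa}.
$$

Under (8), second moments therefore give a strict improvement. Table I evaluates these formulas and involves no simulation.

**Table I.** Constants for $\sigma^2=0.1$ and $\beta=0.01$.

| Saturation ratio $p$ | $I_0$ | $I_1$ | $I_2$ | SNR gain from $D=1$ to $D=2$ |
|---|---|---|---|---|
| 15% | 8.13 | 8.60 | 8.77 | 0.09 dB |
| 50% | 4.61 | 5.32 | 5.86 | 0.42 dB |
| 90% | 0.91 | 1.52 | 2.22 | 1.65 dB |

The function $w'/w$ is bounded and not constant, so it is not a polynomial. Thus $I_D<I_\infty$ for every finite $D$.

The gap can be arbitrarily large. Fix $\beta$, and let $\sigma\to0$ in the constants with $\tau=\sigma^3$. Then $I_0\le(1-p)/\sigma^2\to0$, and $w$ tends to the step function $w_*$ with values $2\beta$ and $2(1-\beta)$. Using $\mathbb E[w'Q]=\mathbb E[w(aQ-Q')]$, we obtain

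$$
I_D\ \to\ \frac2\pi(1-2\beta)^2\max_{\deg Q<D}\frac{Q(0)^2}{\mathbb E[w_*Q^2]} .
$$

Without the weight $w_*$, expansion in Hermite polynomials shows that the maximum equals $\sum_{2i<D}\binom{2i}i4^{-i}$, which has order $\sqrt D$. Since $2\beta\le w_*\le2$, the limit is $\Theta_\beta(\sqrt D)$. In this one-bit limit, and for $b<1+\alpha$, lowering the squared error $R_1$ by a large factor $A$ takes $N^b$ bits with $b=\Theta_\beta(A^2)$.

## V. Conclusion

For Gaussian sensing with fixed positive noise and flip rates, we have found the asymptotic minimax error of sparse recovery from order-independent summaries of the saturated data. When $M$ is a power of $N$, it is a step function of $\log B/\log N$, and moments attain each step until the whole data set fits in memory. The linear loss attains the first step under (8).

The proof uses the positive flip rate in an essential way. The cases $\beta=0$ and $\sigma=0$, and the transitions between the steps, are not settled here.

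## Appendix: Proofs of the Lemmas

*Proof of Lemma 1.* Let $h_d$ be the orthonormal Hermite polynomials. The function $\chi=w'-wQ_D$ is orthogonal in Gaussian $L^2$ to all polynomials of degree less than $D$. Hence $\chi=\sum_{d\ge D}c_dh_d$. The addition formula reads

$$
h_d(t)=\sum_{d_1+\dots+d_k=d}\Big(\frac{d!}{d_1!\cdots d_k!\,k^d}\Big)^{1/2}\prod_{i=1}^kh_{d_i}(\xi_i).
$$

The squared coefficients are the occupancy probabilities for $d$ balls thrown into $k$ bins. If $d\ge D$ balls occupy fewer than $D$ bins, then two of the first $D$ balls collide. This has probability at most $D^2/k$.

Let $\mathbb E_i$ denote integration over $\xi_i$, and let

$$
\mathcal P=\sum_{S\subseteq\{0,\dots,k\},\ |S|>D}\ \prod_{i\in S}(1-\mathbb E_i)\prod_{i\notin S}\mathbb E_i .
$$

This is the orthogonal projection onto the Hermite products that involve more than $D$ variables. Its range satisfies (2), and it maps bounded functions to bounded functions. For $X=\chi(t)\xi_0$, the occupancy estimate gives

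$$
\|X-\mathcal PX\|_{L^2}^2\le\frac{D^2}k\|\chi\|_{L^2}^2 .
$$

Take $k$ large, and let $r$ be the image under $\mathcal P$ of a truncation of $X$ at a high level. Then $r$ is bounded and as close to $X$ in $L^2$ as we wish. With $X$ in place of $r$, the left side of (3) equals $\mathbb E[wQ_D^2]=J_D$. Since $w\ge w_0$, (3) follows. ∎

*Proof of Lemma 2.* By scaling, assume $|r|\le1$. Define the kernel

$$
\mathcal K(\psi,\psi')=\mathbb E_{\mathbf j}\big[r_{\mathbf j}(\psi)r_{\mathbf j}(\psi')\big].
$$

Fix $\psi$ and let $\psi'$ be standard normal. Then $\mathbb E\mathcal K=0$. For $d\ge2$ and independent tuples $\mathbf j^1,\dots,\mathbf j^d$,

$$
|\mathbb E\mathcal K^d|\le\mathbb E_{\mathbf j^1,\dots,\mathbf j^d}\Big|\mathbb E_{\psi'}\prod_{i=1}^dr_{\mathbf j^i}(\psi')\Big| .
$$

By (2), the inner expectation vanishes unless every tuple has at least $D+1$ entries that also occur in another tuple.

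Reveal the $(k+1)d$ entries one at a time, and call an entry a repeat if its value has already appeared. A value that occurs $v\ge2$ times produces $v-1\ge v/2$ repeats. So a nonzero term needs at least $(D+1)d/2\ge d+D-1$ repeats. Given the past, each entry is a repeat with probability at most $d/(cN)$. A union bound over the positions of the repeats gives

$$
|\mathbb E\mathcal K^d|\le(C_0d/N)^{d+D-1},\qquad C_0=2^{k+1}/c .
$$

Using $d^d/d!\le e^d$, we obtain for $0<\theta\le N/(2eC_0)$, uniformly in $\psi$,

$$
\mathbb E_{\psi'}e^{\theta\mathcal K}\le1+\Big(\frac{C_0}N\Big)^{D-1}\sum_{d\ge2}d^{D-1}\Big(\frac{eC_0\theta}N\Big)^d\le\exp\Big(\frac{C\theta^2}{N^{D+1}}\Big). \tag{11}
$$

Now let $\Psi=(\psi^{(i)})_{i\le m}$, and let $\Psi'$ be a conditionally independent copy of $\Psi$ given $Z$. The quantity to be bounded equals

$$
V=\mathbb E\sum_{i,i'\le m}\mathcal K(\psi^{(i)},\psi'^{(i')}).
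$$

Marginally, each of $\Psi$ and $\Psi'$ has independent standard normal rows. Their mutual information is at most the entropy of $Z$, hence at most $B$ nats.

Apply the Donsker–Varadhan inequality $\mathbb E_PY\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^Y$, with $P$ the law of $\Psi$ given $\Psi'$ and $P'$ its marginal law. Average over $\Psi'$, and then use Jensen's inequality and (11):

$$
\begin{aligned}
\theta V&\le B+m\,\mathbb E_{\Psi'}\log\mathbb E_\psi\exp\Big(\theta\sum_{i'}\mathcal K(\psi,\psi'^{(i')})\Big)\\
&\le B+m\log\mathbb E_\psi\big(\mathbb E_{\psi'}e^{\theta\mathcal K(\psi,\psi')}\big)^m\ \le\ B+\frac{Cm^2\theta^2}{N^{D+1}} .
\end{aligned}
$$

The choice $\theta=\min\{\sqrt{BN^{D+1}}/m,\ N/(2eC_0)\}$ proves the lemma. ∎

*Proof of Lemma 3.* Under both $P^M$ and $\tilde P^M$, the order of the unsaturated pairs is uniform given their multiset and the final state. It therefore suffices to compare the laws of the multiset and the state.

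Change the law of the measurements from $P$ to $\tilde P$ one at a time, and consider one such change. Generate each of the other $M-1$ measurements by tossing a coin with head probability $c$. On heads, draw it from $\mu$. On tails, draw it from $(P-c\mu)/(1-c)$ or $(\tilde P-c\mu)/(1-c)$, as appropriate.

Except with probability $\mathbb P[\mathrm{Bin}(M-1,c)<m-1]$, there are at least $m-1$ heads. Condition on such coins and select the first $m-1$ heads. Condition also on all measurements other than these and the one being changed.

By order independence, we may process the changed measurement and the selected ones first. The final multiset and state are then a fixed function of those reached after these $m$ measurements.

The signed measure $P-\tilde P=h\mu$ is supported on saturated measurements. So the two intermediate laws differ only where the multiset is empty. There, the difference at the state $z$ is $\mathbb E[h(\psi^{(1)});Z=z]$. Their total variation distance is

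$$
\frac12\,\mathbb E\big|\mathbb E[h(\psi^{(1)})\mid Z]\big|=\frac1{2m}\,\mathbb E\Big|\mathbb E\Big[\sum_{i\le m}h(\psi^{(i)})\,\Big|\,Z\Big]\Big| ,
$$

because $Z$ is symmetric in the $m$ draws. Summing over the $M$ changes proves the lemma. ∎

## References

[1] F. He, X. Huang, Y. Liu, and M. Yan, "Fast signal recovery from saturated measurements by linear loss and nonconvex penalties," arXiv:1809.09219, 2018.

[2] J. N. Laska, P. T. Boufounos, M. A. Davenport, and R. G. Baraniuk, "Democracy in action: Quantization, saturation, and compressive sensing," *Appl. Comput. Harmon. Anal.*, 2011.

[3] S. Foucart and T. Needham, "Sparse recovery from saturated measurements," *Inf. Inference*, 2017.

[4] X. Huang et al., "Mixed one-bit compressive sensing with applications to overexposure correction for CT reconstruction," preprint, 2017.

[5] Y. Plan and R. Vershynin, "Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach," *IEEE Trans. Inf. Theory*, 2013.

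[6] J. H. Huggins, R. P. Adams, and T. Broderick, "PASS-GLM: Polynomial approximate sufficient statistics for scalable Bayesian GLM inference," arXiv:1709.09216, 2017.

[7] Y. Dagan and O. Shamir, "Detecting correlations with little memory and communication," arXiv:1803.01420, 2018.

[8] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," *Proc. COLT*, 2015.

[9] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina, "On the complexity of processing massive, unordered, distributed data," arXiv:cs/0611108, 2006.

[10] H. Taheri, R. Pedarsani, and C. Thrampoulidis, "Sharp asymptotics and optimal performance for inference in binary models," arXiv:2002.07284, 2020.

[11] J. Chen, A. Mazumdar, and M. Yuan, "Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals," arXiv:2607.06750, 2026.

[12] W. Su and E. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, 2016.

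[13] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *Proc. FOCS*, 2017.

[14] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *Proc. AISTATS*, 2016.

[15] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998, Sec. 5.7.

[16] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.
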